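# Minimax rates for multi-response errors-in-variables regression with unknown error variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrections for measurement error usually require the error covariance to be known or estimated from blank controls. We ask whether the responses can replace the controls when each of the $d_1$ covariates has its own unknown error variance. For independent Gaussian covariates and a uniformly distributed coefficient matrix with $R_0$ orthonormal columns, we determine the minimax rate in squared Frobenius loss for every sample size $n$ and every number of controls. There are two sharp transitions. Without controls, the loss stays above a constant when $R_0^2/d_1<1$, eventually decays as $R_0\sqrt{d_1/n}$ when $1<R_0^2/d_1<2$, and has the clean-covariate order $R_0d_1/n$ when $R_0^2/d_1>2$. In the middle phase, estimation is consistent beyond the Ledermann bound of factor analysis. The rates in the two outer phases also hold for correlated covariates and are attained in polynomial time.

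**Keywords:** errors-in-variables models; Stiefel manifold; minimax rates; Ledermann bound; phase transitions

## 1. Introduction

Multi-response regression is a standard model for the association between two large groups of variables. When the covariates are recorded with error, it takes the form

$$Y=X\Theta^*+\epsilon,\qquad Z=X+W, \tag{1}$$

where $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank $R_0$ and only the $n$ rows of $(Z,Y)$ are observed.

High-dimensional corrections for this model use the covariance $\Sigma_w$ of the rows of $W$; see Loh and Wainwright [1] for sparse vectors and Li and Wu [2] for low-rank matrices. On the information-theoretic side, Li and Wu [3] considered coefficient matrices whose nonzero columns are orthonormal. They concluded that measurement error does not change the order of the required sample size. Their analysis takes $\Sigma_w$ as known, and otherwise they suggest estimating it from $n$ blank controls, that is, direct observations of the error.

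With one response, the Gaussian model is not identifiable without such information [4]. With many responses and a diagonal $\Sigma_w$, the response covariance supplies $N=R_0(R_0+1)/2$ equations for the $d_1$ error variances. Comparing $N$ with $d_1$ is the count behind the Ledermann bound [5], which governs generic identifiability in factor analysis [6]; see [7] for recent work on estimating linear relations under unknown diagonal noise. Available algorithmic guarantees need more equations. Minimum trace factor analysis is equivalent to ellipsoid fitting [8], whose recently established threshold [9–11] corresponds to $N\approx2d_1$. The minimax theory of heteroskedastic PCA [12] requires the signal rank to be a small fraction of the dimension, whereas in (1) it can be nearly full.

These results leave open how accurately $\Theta^*$ can be estimated when the error variances are unknown. They also make no use of the orthonormality assumed in [3], which supplies $N$ further equations.

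In this paper, we settle this question for independent covariates and uniformly distributed coefficients, away from two critical points. With $m\ge0$ blank controls, the minimax rate is $\min\{R_0,R_0d_1/n\}$ plus the following cost.

| Phase | Range | Cost of unknown variances |
|---|---|---|
| I | $2N<d_1$ | $R_0/(R_0+m)$ |
| II | $N<d_1<2N$ | $\min\{R_0/(R_0+m),\ R_0\sqrt{d_1/n}\}$ |
| III | $d_1<N$ | $0$ |

Orthonormality therefore doubles the number of error variances that the responses can determine, but the additional ones are learned at a slower rate. The reason is that the two systems of equations have proportional linearizations when the covariates have equal variances. Slow rates at singular information matrices are classical in fixed dimension [13]. To our knowledge, the middle phase and the matching bounds in $(n,m,d_1,R_0)$ are new.

Section 2 formulates the problem. Section 3 proves the lower and upper bounds, and Section 4 discusses what remains open.

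We use the following notation. For a vector $x$, $\|x\|$ is the Euclidean norm and $D_x$ is the diagonal matrix with diagonal $x$. Products and powers of vectors are entrywise. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, the identity matrix is $\mathbb I$, and $D(\mathbb P\|\mathbb Q)$ is the Kullback–Leibler (KL) divergence.

## 2. Problem setup

Write $d=d_1$ and $r=R_0$, and assume $1\le r\le d/2$ and $r<d_2$. The parameter set of [3] is

$$\mathbb V^{R_0}_{d_1,d_2}=\{(V\ \ 0):\ V\in\mathbb R^{d\times r},\ V^\top V=\mathbb I\}.$$

Only $V$ has to be estimated. The rows of $X$, $W$ and $\epsilon$ are independent centered Gaussian vectors with covariances $\Sigma_x$, $D_w$ and $\sigma_\epsilon^2\mathbb I$. We also observe an independent matrix $W_0$ with $m$ independent $\mathcal N(0,D_w)$ rows.

All of $\xi=(\Sigma_x,w,\sigma_\epsilon^2)$ is unknown. Fix $K\ge3$. Let $\Xi$ be the set of $\xi$ with $K^{-1}\mathbb I\preceq\Sigma_x\preceq K\mathbb I$, $w\in[0,K]^d$ and $\sigma_\epsilon^2\le K$. Let $\Xi_0$ be the subset on which $\Sigma_x$ is diagonal.

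We take the worst case over $\xi$, and let $\mathbb P_\xi$ be the joint law of the data and a uniformly distributed $V$. Under the isotropic assumptions of [3], averaging and maximizing over $V$ give the same minimax problem, by rotation invariance. With unknown variances, some genericity is necessary. For example, if $m=0$ and the columns of $V$ have disjoint supports of size three, each column may be determined only up to an arc of a circle.

Fix $\eta\in(0,1/3)$. Define the three phases and a number $\zeta\ge0$ by

$$\zeta^2=\begin{cases}(r+m)^{-1},&2N\le(1-\eta)d&\text{(I)},\\ \min\{(r+m)^{-1},\sqrt{d/n}\},&(1+\eta)d/2\le N\le(1-\eta)d&\text{(II)},\\ 0,&N\ge(1+\eta)d&\text{(III)}.\end{cases}$$

The rate to be established is

$$\psi=\min\{r,rd/n\}+r\zeta^2 .$$

Fix $\alpha\in(0,1/2)$. Positive constants $c,C,L,\dots$ depend only on $(K,\eta,\alpha)$, and $d$ is assumed to exceed such a constant. We call an event *likely* if a suitable choice of constants gives it probability at least $1-\alpha/100$.

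Put $\gamma=r/\sqrt d$ and $\nu=\sqrt{d/n}$. We realize $V=G(G^\top G)^{-1/2}$, where $G$ has independent rows $g_i\sim\mathcal N(0,\mathbb I_r)$. By standard Gaussian bounds [14], it is likely that

$$\tfrac1{16}\mathbb I\preceq G^\top G/d\preceq4\mathbb I,\qquad\|G^\top G/d-\mathbb I\|_F\le C\gamma. \tag{2}$$

Let $Y_1$ consist of the first $r$ columns of $Y$, and let $\hat\sigma^2$ be the mean square of its last column. Set

$$\hat\Sigma_z=Z^\top Z/n,\qquad\hat\Gamma=Z^\top Y_1/n,\qquad\hat T=Y_1^\top Y_1/n-\hat\sigma^2\mathbb I.$$

Here the last column of $Y$ is pure noise, so these statistics are unbiased for $\Sigma_z=\Sigma_x+D_w$, $\Gamma=\Sigma_xV$ and $T=V^\top\Sigma_xV$. For $n\ge d$, covariance concentration [14] and a second moment bound make it likely that

$$\|\hat\Sigma_z-\Sigma_z\|_{\rm op}+\|\hat\Gamma-\Gamma\|_{\rm op}\le C\nu,\qquad\|\hat T-T\|_F\le Cr/\sqrt n=C\gamma\nu. \tag{3}$$

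## 3. Main results

Three lemmas precede the theorems. The first two show that the moment equations are stable in phases II and III. The third bounds what can be learned from too few equations.

Let $N_0=r(r-1)/2$. For $r\ge2$, define $\mathcal A:\mathbb R^d\to\mathbb R^{N_0}$ by

$$\mathcal Ax=N_0^{-1/2}\Big(\sum_ix_ig_{ij}g_{il}\Big)_{j<l}.$$

Lemma 1 uses the restricted isometry theorem of [15], applied as in [16], and the distinction between compressible and incompressible vectors from [17].

**Lemma 1.** *Suppose $N_0\ge d/2$. There are a likely event $\mathcal E$ and a constant $k_0$ with the following properties.*

*(a) On $\mathcal E$, $\|\sum_ix_i(g_ig_i^\top-\mathbb I)\|_F\le Cr\|x\|$ for all $x$. In particular, $\|\mathcal A\|_{\rm op}\le C$.*

*(b) Let $q\in\{1,2\}$ and $0<t\le c$. Let $\mathcal F$ be a deterministic family of orthonormal tuples $(x^1,\dots,x^q)$, covered by $M$ subsets of $\mathbb R^{qd}$ of diameter at most $t$. Then*

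$$\mathbb P\Big(\mathcal E\cap\Big\{\inf_{\mathcal F}\max_k\|\mathcal Ax^k\|<t\Big\}\Big)\le M(Ct)^{qN_0-k_0r}.$$

**Proof.** We use the following case of [15, Theorem 3.3]. Let $U_1,\dots,U_{2N_0}\in\mathbb R^{N_0}$ be independent and centered, with uniformly bounded subexponential norms in all unit directions. For $k\le N_0$, the restricted isometry constant of order $k$ of $N_0^{-1/2}(U_1,\dots,U_{2N_0})$ is at most

$$C\sqrt{k/N_0}\,\log\big(2e(N_0/k)^{3/2}\big)+1/4,$$

except with probability $Ce^{-c\sqrt k}+2\mathbb P(\max_i|\|U_i\|^2/N_0-1|\ge1/4)$.

Take $U_i=(g_{ij}g_{il})_{j<l}$, adding independent copies for $i>d$. The Hanson–Wright inequality gives the subexponential bound. The norms concentrate uniformly because $2\|U_i\|^2=\|g_i\|^4-\sum_jg_{ij}^4$. Hence, for some $c_0>0$, it is likely that

$$\tfrac12\|x\|\le\|\mathcal Ax\|\le2\|x\|\quad\text{for all $c_0N_0$-sparse }x. \tag{4}$$

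Splitting a vector into boundedly many sparse blocks gives $\|\mathcal A\|_{\rm op}\le C$.

For the diagonal entries, the matrix $U'=(g_{ij}^2-1)_{i,j}$ satisfies $\mathbb E\|U'^\top U'-2d\mathbb I\|_F^2\le Cdr^2$. Since $d\le r^2$, it is likely that $\|U'\|_{\rm op}\le Cr$. These events define $\mathcal E$ and give (a).

By (a) and a union bound, it suffices to prove (b) for a single tuple. Call a unit vector compressible if it lies within $\beta$ of a $c_0N_0$-sparse vector. For a small constant $\beta$, (4) gives $\|\mathcal Ax\|\ge1/4$ for all such vectors on $\mathcal E$. If the span of the tuple contains one, the event in question is empty.

Otherwise, every unit vector in the span has more than $c_0N_0\ge c_0d/2$ entries of modulus at least $\beta/\sqrt d$. In particular, $r\le C\sqrt d$. Let $p_i=(x_i^1,\dots,x_i^q)^\top$ and $I=\{i:\|p_i\|^2\le8/(c_0d)\}$. At most $c_0d/4$ indices lie outside $I$, so $\sum_{i\in I}p_ip_i^\top\succeq2c_1\mathbb I$ with $c_1=c_0\beta^2/8$. Consequently,

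$$S:=\sum_ip_ip_i^\top\otimes g_ig_i^\top\succeq2c_1\mathbb I+\sum_{i\in I}p_ip_i^\top\otimes(g_ig_i^\top-\mathbb I).$$

By (a), the last sum has Frobenius norm at most $Cr/\sqrt d\le C$. Thus, on $\mathcal E$, at most a constant number $k_0$ of eigenvalues of $S$ are below $c_1$.

Now reveal the columns of $G$ in order. Given the first $l-1$ columns, the vector $\omega_l=(\sum_ix_i^kg_{ij}g_{il})_{k\le q,\,j<l}$ is centered Gaussian. Its covariance $S_l$ is a principal submatrix of $S$. Let $\mathcal E_l$ be the event that at most $k_0$ eigenvalues of $S_l$ are below $c_1$. It depends only on the revealed columns, and it contains $\mathcal E$ by interlacing. On $\mathcal E_l$, the conditional mean of $\exp(-\|\omega_l\|^2/(2t^2))$ is

$$\det(\mathbb I+S_l/t^2)^{-1/2}\le(t/\sqrt{c_1})^{q(l-1)-k_0}.$$

The event under consideration implies $\sum_l\|\omega_l\|^2\le qN_0t^2$. By successive conditioning and Markov's inequality, its probability is at most $e^{qN_0/2}(t/\sqrt{c_1})^{qN_0-k_0r}$. □

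Part (a) of the next lemma is a variant of known singular value bounds for tensor powers [18]. Part (b) is the nonlinear estimate behind phase II.

**Lemma 2.** *(a) In phase III, it is likely that $\|\mathcal Ax\|\ge c\|x\|$ for all $x$.*

*(b) In phase II, fix $\mu\in[1/K,K]^d$. It is likely that, for all $x$ with $\|x\|_\infty\le K^3$,*

$$\|\mathcal Ax\|+\|\mathcal A(2\mu x+\mu^2x^2)\|\ge c\|x\|^2/\sqrt d .$$

**Proof.** For (a), apply Lemma 1 to the unit sphere, with $q=1$ and $M=(C/t)^d$. Since $N_0-k_0r\ge(1+\eta/2)d$, a small constant $t$ makes the bound tend to zero.

For (b), we apply Lemma 1 to two families. Let $\mathcal F_1$ consist of the unit vectors in the $2^d$ subspaces $\operatorname{span}(\mathbf 1_I\mu^{-1},\mathbf 1_I\mu^{-2})$, where $I\subseteq\{1,\dots,d\}$. Here $M\le2^dC/t$ and $N_0-k_0r\ge d/2$.

Let $\mathcal F_2$ consist of the orthonormal pairs $(x,z)$ such that, for some $\lambda\in\mathbb R^3$,

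$$z_i=f_{i,\lambda}(x_i):=\lambda_1x_i+\lambda_2\mu_ix_i+\lambda_3\mu_i^2x_i^2\quad\text{for all }i.$$

We claim that $M\le(C/t)^{d+6}$ for this family.

First fix $\lambda$ and the signs $\varsigma_i\in\{\pm1\}$ of $f'_{i,\lambda}(x_i)$. Each $f_{i,\lambda}$ is monotone on the chosen branch. So any two points on this product of graphs satisfy

$$\|x-x'\|^2+\|z-z'\|^2\le\|(x+\varsigma z)-(x'+\varsigma z')\|^2.$$

Summing over the $2^d$ choices of signs, the part of the product of graphs within a ball of radius $3$ is covered by $(C/t)^d$ sets of diameter $t$.

To let $\lambda$ vary, cover $[-1,1]^2$ by $Cd/t^2$ closed squares of diameter $t/\sqrt d$. Whether the graph of $f_{i,\lambda}$ meets a given square is decided by the signs of boundedly many polynomials in $\lambda$ of bounded degree. A collection of $k$ such polynomials in three variables has at most $Ck^3$ sign patterns [19]. Hence $\mathbb R^3$ splits into at most $(Cd/t)^6$ classes, within each of which every graph meets a fixed set of squares. Every pair in $\mathcal F_2$ is within $t$ of the product of graphs for a representative of its class. Rescaling $t$ proves the claim.

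Since $2N_0-k_0r\ge(1+\eta/2)d$, Lemma 1 with a small constant $t$ makes it likely that

$$\|\mathcal Ax\|\ge c\ \text{ on }\mathcal F_1,\qquad\max\{\|\mathcal Ax\|,\|\mathcal Az\|\}\ge c\ \text{ on }\mathcal F_2. \tag{5}$$

Now take $x\ne0$ with $\|x\|_\infty\le K^3$, and note that $\|x\|\ge c\|x\|^2/\sqrt d$. Write $2\mu x+\mu^2x^2=\kappa x+z$ with $z\perp x$. Then $|\kappa|\le C$. Let $\beta>0$ be a small constant.

If $\|z\|\ge\beta\|x\|^2/\sqrt d$, the normalized pair $(x/\|x\|,z/\|z\|)$ belongs to $\mathcal F_2$, and (5) gives the conclusion.

Otherwise, write $z_i=\mu_i^2x_i(x_i-x_i^*)$ with $x_i^*=(\kappa-2\mu_i)/\mu_i^2$. Let $x'_i$ be whichever of $0$ and $x_i^*$ is closer to $x_i$. Then

$$\|x-x'\|^2\le K^2\sum_i|z_i|\le K^2\beta\|x\|^2,$$

and $x'/\|x'\|\in\mathcal F_1$. For small $\beta$, (5) and $\|\mathcal A\|_{\rm op}\le C$ give $\|\mathcal Ax\|\ge c\|x\|$. □

The lower bounds use the following prior. Let $q\in\{1,2\}$ and $0<h\le(r+m)^{-1/2}$. Independently of $G$, draw independent $\tau_i$ uniform on $[0,1]$. Take $a_i=1$ if $q=1$, and independent $a_i$ uniform on $[1,2]$ if $q=2$. Set

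$$\mu_i=a_i+h\tau_i,\qquad\Sigma_x=D_{1/\mu},\qquad w_i=2-1/\mu_i,\qquad\sigma_\epsilon^2=1. \tag{6}$$

This prior is supported on $\Xi_0$. Let $B$ have rows $b_i=g_i/\mu_i$, and put

$$O=(a,B,W_0),\qquad H_k=\sum_i\mu_i^kb_ib_i^\top\quad(k=1,2).$$

**Lemma 3.** *Suppose $qN\le(1-\eta)d$. There is a likely event $\mathcal G$ such that, for every $\theta\in(0,1]$ and every function $\hat G$ of $(O,H_1,\dots,H_q)$ and independent randomness,*

$$\mathbb P\big(\mathcal G\cap\{\|\hat G-G\|_F\le\theta h\sqrt{rd}\}\big)\le C^d\theta^{\eta d}.$$

**Proof.** Let $j=qN$, and identify symmetric matrices with their upper triangles. Given $O$, observing $H_1,\dots,H_q$ is equivalent to observing

$$\phi(\tau)=\Big(h^{-1}\sum_i\big(\mu_i^k-\mathbb E[\mu_i^k\mid a_i]\big)b_ib_i^\top\Big)_{k\le q}\in\mathbb R^j.$$

For fixed $O$, this is a polynomial map of degree at most two. Let $\mathcal G$ be the event that

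$$\|\phi\|\le Cd,\qquad\big|\det(\partial\phi/\partial\tau_i)_{i\le j}\big|\ge C^{-d}j^{j/2},\qquad\prod_{i>j}\frac{\sqrt r}{\|b_i\|}\le C^d. \tag{7}$$

We first show that $\mathcal G$ is likely. Each block of $\phi$ has the form $\sum_i\omega_ig_ig_i^\top$. The $\omega_i$ are i.i.d., bounded and independent of $G$. Since $\mu_i^{-2}=a_i^{-2}+O(h)$, they satisfy $|\mathbb E\omega_i|\le Ch$. Thus

$$\mathbb E\|\phi\|^2\le C(dr^2+d^2h^2r)\le Cd^2, \tag{8}$$

which gives the first condition. The third follows from $\mathbb E(\sqrt r/\|g_i\|)^{1/2}\le C$ and Markov's inequality.

For the second, write $\partial\phi/\partial\tau_i=\mu_i^{-2}v_i$, where $v_i=(k\mu_i^{k-1}g_ig_i^\top)_{k\le q}$. These vectors are i.i.d., and $\mathbb Ev_iv_i^\top\succeq c\mathbb I$. For $q=2$, this uses $\operatorname{Var}\mu_i\ge1/12$.

Given $v_1,\dots,v_{i-1}$, the squared distance $f_i$ from $v_i$ to their span is a polynomial of degree at most six in $(a_i,\tau_i,g_i)$. Its mean is at least $c(j-i+1)$. The Carbery–Wright inequality [20] states that $\mathbb P(|f|\le u\,\mathbb E|f|)\le Cu^{1/6}$ for every nonzero polynomial of degree at most six under a log-concave law. Hence the conditional mean of $(f_i/(j-i+1))^{-1/12}$ is at most $C$. Multiplying over $i\le j$ gives

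$$\mathbb E\big(\det(v_1,\dots,v_j)^2/j!\big)^{-1/12}\le C^j,$$

and the second condition follows from Markov's inequality.

Now fix $O$ and the auxiliary randomness. Let $\mathcal S\subseteq[0,1]^d$ be the set of $\tau$ for which the event in the lemma occurs. On $\mathcal S$, the map

$$\tau\mapsto(\phi(\tau),\tau_{j+1},\dots,\tau_d)$$

has Jacobian at least $C^{-d}j^{j/2}$. It is at most $2^j$-to-one there, by Bézout's bound on nondegenerate solutions.

In its image, $\phi$ lies in a ball of volume at most $(Cd/\sqrt j)^j$. Given $\phi$, the matrix $\hat G$ is fixed, while the $i$th row of $G$ is $(a_i+h\tau_i)b_i$. So $(\tau_i)_{i>j}$ lies in an ellipsoid with semi-axes $\theta\sqrt{rd}/\|b_i\|$, whose volume is at most $C^d\theta^{d-j}$. Since $(d/j)^j\le e^d$, the area formula yields

$$\operatorname{vol}(\mathcal S)\le C^d\theta^{\eta d}.$$

It remains to integrate over $O$. Given $a$, the joint density of $(\tau,B,W_0)$ is $\prod_ip_{\tau_i}(o_i)$, where $o_i$ consists of $b_i$ and the $i$th column of $W_0$. The Fisher information of each Gaussian scale family $p_u$ is at most $Ch^2(r+m)\le C$. Therefore

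$$\int\sup_{u\in[0,1]}p_u(o)\,do\le1+\int_0^1\!\!\int|\partial_up_u(o)|\,do\,du\le C.$$

Bounding the joint density by the product of these suprema completes the proof. □

**Theorem 1.** *In each of the three phases,*

$$\inf_{\hat\Theta}\ \sup_{\xi\in\Xi_0}\ \mathbb P_\xi\big(\|\hat\Theta-\Theta^*\|_F^2\ge c\psi\big)\ge1-\alpha.$$

**Proof.** Let $\hat V$ consist of the first $r$ columns of $\hat\Theta$. It suffices to treat the two terms of $\psi$ separately, each under a prior on $\Xi_0$. We use Fano's inequality in the form

$$\mathbb P(\mathcal H)\le\frac{D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal H))}. \tag{9}$$

*The first term.* Take $\Sigma_x=\mathbb I$, $w=0$ and $\sigma_\epsilon^2=1$. Let $u^2=\min\{1,d/n\}$. Write $G=\sqrt{1-u^2}\,G_0+uG_1$ with independent standard Gaussian matrices, and put $V_0=G_0(G_0^\top G_0)^{-1/2}$.

It is likely that $G$ and $G_0$ satisfy (2) and $\|G-G_0\|_F\le Cu\sqrt{rd}$. On this event $\mathcal G_0$, we have $\|V-V_0\|_F\le Cu\sqrt r$. Define $\mathbb Q$ by generating the sample from $V_0$ instead of $V$ on $\mathcal G_0$. Then $D(\mathbb P\|\mathbb Q)\le Cnu^2r\le Crd$.

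Let $\Pi$ project onto the orthogonal complement of the columns of $\hat V$. On the event $\mathcal H=\mathcal G_0\cap\{\|\hat V-V\|_F\le\theta u\sqrt r\}$, we have $\|\Pi G\|_F\le C\theta u\sqrt{rd}$. Under $\mathbb Q$, $\Pi$ agrees on $\mathcal G_0$ with a projection that is independent of $G_1$ and has rank at least $d/2$. Bounding the conditional Gaussian density of $\Pi G$ gives $\mathbb Q(\mathcal H)\le(C\theta)^{rd/2}$. By (9), $\mathbb P(\mathcal H)\le\alpha/2$ for a small constant $\theta$.

*Phase I.* Use the prior (6) with $q=2$ and $h=\zeta$. Since $H_2=G^\top G$,

$$\Sigma_z=2\mathbb I,\qquad\Gamma=BH_2^{-1/2},\qquad T=H_2^{-1/2}H_1H_2^{-1/2}. \tag{10}$$

For any $n$, the sample can therefore be simulated from $(O,H_1,H_2)$. Set $\hat G=\hat VH_2^{1/2}$. On (2), $\|\hat G-G\|_F\le2\sqrt d\,\|\hat V-V\|_F$. Lemma 3 with a small constant $\theta$ gives the bound $cr\zeta^2$.

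*Phase II.* Use (6) with $q=1$ and $h=\zeta$, so that (10) still holds. The matrix

$$\bar H=\sum_i(2\mu_i-1+\zeta^2/3)\,b_ib_i^\top$$

is a function of $(O,H_1)$, and

$$H_2-\bar H=\zeta^2\sum_i(\tau_i^2-1/3)\,b_ib_i^\top.$$

As in (8), it is likely that $\|H_2-\bar H\|_F\le C\zeta^2d$. Let $\mathcal G_1$ be the intersection of this event, (2) and $\mathcal G$. Since $\zeta^2\le1/r$ is small in phase II, on $\mathcal G_1$ we have

$$\|(H_2/d)^{\pm1/2}-(\bar H/d)^{\pm1/2}\|_F\le C\zeta^2.$$

Define $\mathbb Q$ by generating the sample on $\mathcal G_1$ with $\bar H$ in place of $H_2$ in (10). The true covariance of a row of $(Z,Y)$ is at least $\mathbb I$, and it changes by at most $C\zeta^2$ in Frobenius norm. Hence

$$D(\mathbb P\|\mathbb Q)\le Cn\zeta^4\le Cd.$$

Set $\hat G=\hat V\bar H^{1/2}$ and $\mathcal H=\mathcal G_1\cap\{\|\hat V-V\|_F\le\theta\zeta\sqrt r\}$. On $\mathcal H$, for large $d$,

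$$\|\hat G-G\|_F\le C\sqrt d\,(\theta\zeta\sqrt r+\zeta^2)\le C\theta\zeta\sqrt{rd}.$$

Under $\mathbb Q$, $\hat G$ agrees on $\mathcal G_1$ with a function of $(O,H_1)$ and independent randomness. Lemma 3 gives $\mathbb Q(\mathcal H)\le C^d(C\theta)^{\eta d}$. By (9), $\mathbb P(\mathcal H)\le\alpha/2$ for a small constant $\theta$. □

**Theorem 2.** *In each of the three phases there is an estimator with*

$$\sup_{\xi\in\Xi_0}\mathbb P_\xi\big(\|\hat\Theta-\Theta^*\|_F^2>C\psi\big)\le\alpha.$$

*In phases I and III, the bound holds over all of $\Xi$ and the estimator can be computed in polynomial time.*

**Proof.** We take $\hat\Theta=(\hat V\ \ 0)$. If $n\le Ld$, the choice $\hat V=0$ suffices. We therefore assume $n>Ld$ for a large constant $L$, and work on the events (2) and (3).

The variables $\ell_i=\|V_{i\cdot}\|^2$ have the $\mathrm{Beta}(r/2,(d-r)/2)$ distribution, with mean $\bar\ell=r/d$ and variance at most $2r/d^2$. So it is likely that

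$$\sum_i(\ell_i-\bar\ell)^2\le C\bar\ell,\qquad\text{and, in phases II and III,}\quad\max_i\ell_i\le2\bar\ell. \tag{11}$$

*Step 1: a bound for every $r$.* For a candidate variance vector $u$, put

$$S_u=\hat\Sigma_z-D_u,\qquad\hat V(u)=S_u^{-1}\hat\Gamma,\qquad F(u)=\hat\Gamma^\top S_u^{-1}\hat\Gamma-\hat T.$$

Write $\delta=u-w$ and $P=D_\delta V$. Define

$$E_1=\hat\Gamma-S_wV,\qquad E_0=V^\top\hat\Gamma+\hat\Gamma^\top V-V^\top S_wV-\hat T.$$

Direct expansion gives

$$\begin{aligned}\hat V(u)-V&=S_u^{-1}(P+E_1),\\ F(u)&=E_0+V^\top D_\delta V+(P+E_1)^\top S_u^{-1}(P+E_1).\end{aligned}\tag{12}$$

By (3), $\|E_1\|_{\rm op}\le C\nu$. Given $V$, the matrix $E_0$ is an average of $n$ i.i.d. centered matrices whose entries have bounded variance. So it is likely that $|\operatorname{tr}E_0|+\|E_0\|_F\le C\gamma\nu$. Note that $\gamma\nu\le1+r\nu^2$.

Let $\hat w$ contain the mean squares of the columns of $W_0$. In the spirit of minimum trace factor analysis [8], maximize $\sum_iu_i$ subject to

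$$u\in[0,K]^d,\qquad S_u\succeq\frac{\mathbb I}{2K},\qquad\operatorname{tr}F(u)\le L(1+r\nu^2),\qquad\|u-\hat w\|_4^4\le\frac{Ld}{m^2}.$$

The last constraint is omitted if $m=0$. This is a convex program, and $w$ is likely to be feasible. A maximizer then satisfies $\sum_i\delta_i\ge0$. Taking traces in (12) and using $S_u\preceq C\mathbb I$, we obtain

$$c\sum_i\ell_i\delta_i^2\le C(1+r\nu^2)+\sum_i(\bar\ell-\ell_i)\delta_i .$$

Each summand on the right is at most $\frac c2\ell_i\delta_i^2+C(\ell_i-\bar\ell)^2/\bar\ell$. For $\ell_i\ge\bar\ell/2$ this is Young's inequality, and otherwise it follows from $|\delta_i|\le K$. By (11),

$$\|P\|_F^2=\sum_i\ell_i\delta_i^2\le C(1+r\nu^2).$$

If $m\ge1$, we also have $\|P\|_F^2\le(\sum_i\ell_i^2)^{1/2}\|\delta\|_4^2\le Cr/m$. Hence, throughout $\Xi$,

$$\|\hat V(u)-V\|_F^2\le C\Big(\frac{rd}n+\frac r{r+m}\Big). \tag{13}$$

This proves the theorem in phase I.

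*Step 2: phase II.* By (13), we may assume $\nu\le1/(r+m)$. Write $\Sigma_x=D_{1/\mu}$. Let $\hat v$ minimize

$$\|\hat\Gamma^\top D_v\hat\Gamma-\hat T\|_F+\|\hat\Gamma^\top D_v^2\hat\Gamma-\mathbb I\|_F \tag{14}$$

over $v\in[1/K,K]^d$, and set $\hat V=D_{\hat v}\hat\Gamma$.

For any such $v$, put $x=(v-\mu)/\mu^2$, $y=2\mu x+\mu^2x^2$ and $\Delta=\|x\|/\sqrt d$. Then $\|x\|_\infty\le K^3$, and

$$\Gamma^\top D_v\Gamma-T=V^\top D_xV,\qquad\Gamma^\top D_v^2\Gamma-\mathbb I=V^\top D_yV.$$

By (2), $\|V^\top D_zV\|_F\ge c(r/d)\|\mathcal Az\|$ for every $z$. In phase II, $c\le\gamma\le C$. Lemma 2(b) therefore shows that the population version of (14) is at least $c\Delta^2$.

Let $E=\hat\Gamma-\Gamma$. By second moments, it is likely that $\|V^\top E\|_F+\|V^\top D_\mu E\|_F\le C\nu$. For $k=1,2$, (11) gives

$$\|D_v^k\Gamma-D_\mu^{k-1}V\|_F\le C\sqrt r\Delta.$$

Together with (3), these bounds show that, for all $v$ at once, (14) differs from its population version by at most

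$$C(\nu+\sqrt r\nu^2+\sqrt r\nu\Delta).$$

Compare $\hat v$ with $\mu$ and use $r\nu\le1$. At $\hat v$ we obtain $\Delta^2\le C(\nu+\sqrt r\nu\Delta)$, and hence $\Delta^2\le C\nu$. Finally, $\hat V-V=D_{\mu x}V+D_{\hat v}E$, so $\|\hat V-V\|_F^2\le Cr\nu$, as required.

*Step 3: an initial estimate in phase III.* We return to a general $\xi\in\Xi$. By (13), we may assume $n\ge Lrd$, so that $\sqrt r\nu\le L^{-1/2}$. Note that $\gamma\ge1$. Define

$$\tilde w_i=(\hat\Sigma_z)_{ii}-\Big(\frac dr\|\hat\Gamma_{i\cdot}\|^2-\sum_{j\ne i}(\hat\Sigma_z)_{ij}^2\Big)_+^{1/2}.$$

By concentration of random projections, it is likely that

$$\max_i\Big|\frac dr\|\Gamma_{i\cdot}\|^2-\sum_j(\Sigma_x)_{ij}^2\Big|\le C\sqrt{\frac{\log d}r}.$$

By Bernstein's inequality, it is likely that all entries of $\hat\Gamma-\Gamma$ are at most $C\sqrt{(\log d)/n}$ in modulus. The off-diagonal entries of $\Sigma_z$ and $\Sigma_x$ agree, and $(\Sigma_x)_{ii}\ge1/K$. With (3), this gives

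$$\|\tilde w-w\|_\infty\le C\sqrt{(\log d)/r}\le\rho:=r^{-1/3}.$$

Thus the box $\mathcal B=\{u:\|u-\tilde w\|_\infty\le\rho\}$ contains $w$.

*Step 4: linearization on $\mathcal B$.* On $r\times r$ matrices, define the Euclidean norm

$$\|H\|_\circ^2=\min_{t\in\mathbb R}\{\|H-t\mathbb I\|_F^2+\gamma^2t^2\}\le\|H\|_F^2.$$

Let $J=(G^\top G/d)^{1/2}$. By (2) and the identity $JHJ-t\mathbb I=J(H-t\mathbb I)J+t(J^2-\mathbb I)$, we have $\|JHJ\|_\circ\le C\|H\|_\circ$. The same holds with $J^{-1}$ in place of $J$.

Now write $\Delta=\|\delta\|/\sqrt d$. We have $JV^\top D_\delta VJ=G^\top D_\delta G/d$, and $\|\cdot\|_\circ$ dominates the Frobenius norm of the off-diagonal part. Lemmas 1(a) and 2(a) therefore give

$$c\gamma\Delta\le\|V^\top D_\delta V\|_\circ\le C\gamma\Delta. \tag{15}$$

For $u\in\mathcal B$, we bound $Q=P^\top\Sigma_x^{-1}P$ in two ways. First, $0\preceq Q\preceq KV^\top D_\delta^2V$, so Lemma 1(a) yields

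$$\|Q\|_F\le C(\gamma\rho\Delta+\sqrt r\Delta^2).$$

Second, for sign vectors $x,y$, let $A=D_x\Sigma_x^{-1}D_y$ and $\varphi(V)=\|V^\top AV-d^{-1}(\operatorname{tr}A)\mathbb I\|_F$. A $1$-Lipschitz function of $V$ exceeds its mean by $Ct/\sqrt d$ with probability at most $e^{-t^2}$ [21]. Applying this to the centered entries gives $\mathbb E\varphi\le C\gamma$. Applying it to $\varphi$ with $t=2\sqrt d$ makes it likely that $\varphi\le C\gamma$ for all $4^d$ pairs. By convexity in each of $x$ and $y$, this extends to $x,y\in[-1,1]^d$. Hence $\|Q\|_\circ\le C\gamma\rho^2$.

Since $\min\{a,b+b'\}\le b+\sqrt{ab'}$, the two bounds imply

$$\|Q\|_\circ\le C\gamma\rho r^{1/4}\Delta=C\gamma r^{-1/12}\Delta .$$

On $\mathcal B$ we also have $\|P\|_{\rm op}\le2\rho$, $\|P\|_F\le C\sqrt r\Delta$ and $\|S_u^{-1}-\Sigma_x^{-1}\|_{\rm op}\le C\rho$. By (12), the matrices $F(u)$ and $\hat V(u)^\top D_\delta\hat V(u)$ equal $V^\top D_\delta V+Q$ and $V^\top D_\delta V+2Q$, respectively, up to Frobenius errors of at most $C\{(\rho^2+\nu)\sqrt r\Delta+\gamma\nu\}$. Each therefore differs from $V^\top D_\delta V$ in $\|\cdot\|_\circ$ by at most

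$$C\gamma\{(r^{-1/12}+L^{-1/2})\Delta+\nu\}, \tag{16}$$

where $C$ does not depend on $L$.

*Step 5: descent.* Run projected gradient descent on $f(u)=\frac12\|F(u)\|_\circ^2$ over $\mathcal B$, starting at $\tilde w$. Differentiation gives

$$\langle\nabla f(u),x\rangle=\langle F(u),\hat V(u)^\top D_x\hat V(u)\rangle_\circ,\qquad\|\nabla f(u)\|\le C\|F(u)\|_\circ .$$

Choose $L$ and $C_1$ large. If $\Delta\ge C_1\nu$, then by (15) the bound (16) is at most $\frac14\|V^\top D_\delta V\|_\circ$. It follows that

$$\langle\nabla f(u),\delta\rangle\ge\tfrac7{16}\|V^\top D_\delta V\|_\circ^2,\qquad\|\nabla f(u)\|\le C\|V^\top D_\delta V\|_\circ .$$

Projection onto $\mathcal B$ does not increase the distance to $w$. With a small constant step size, one step thus multiplies $\Delta^2$ by at most $1-c\gamma^2/d\le1-c/d$.

If $\Delta<C_1\nu$, then (15) and (16) bound the step length by $C\gamma\nu\le C\sqrt d\,\nu$. The next iterate then has $\Delta\le C\nu$.

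After $Cd\log n$ steps we therefore have $\Delta\le C\nu$, and (12) gives $\|\hat V(u)-V\|_F^2\le Crd/n$. □

**Remark 1.** (i) Theorems 1 and 2 identify $\psi$ as the minimax rate. The bound in [3] is stated with $\max\{d_1,d_2\}$ in place of $d_1$. The dimension $d_2$ cannot enter on this parameter set, since the last $d_2-R_0$ columns are known to vanish. For this reason we proved the first term of $\psi$ directly.

(ii) In phase III, the conclusion of [3] that measurement error does not change the rate holds with no knowledge of the variances. In phases I and II, as $n/d_1\to\infty$, it holds if and only if $R_0+m\gtrsim n/d_1$. Thus order $n/d_1$ blank controls always suffice, and in these phases they are necessary once $n\gg R_0d_1$.

(iii) Phase II is created by orthonormality. Replace $V$ by $G/\sqrt d$, which has the same column space and is nearly orthonormal in this phase. Under (6) with $q=1$ and $h=(r+m)^{-1/2}$, the law of the sample is then determined by $(B,H_1)$. By Lemma 3, the loss stays above $cr/(r+m)$ for every $n$ whenever $N\le(1-\eta)d$.

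## 4. Conclusion

We determined the cost of unknown measurement error variances in multi-response regression with orthonormal coefficients. Without blank controls, consistency as $n\to\infty$ begins at $R_0\approx\sqrt{d_1}$, and the clean-covariate rate begins at $R_0\approx\sqrt{2d_1}$.

Three questions remain open. Our upper bound in phase II assumes independent covariates, and we do not know whether it holds over all of $\Xi$. The criterion (14) is nonconvex, so a computational gap in that phase is possible. Finally, the theorems do not describe the windows around the two critical points.
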